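# Robust Relative Output Feedback Consensus for Nonlinear Negative-Imaginary Free Bodies Is Possible Exactly When Two-Way Links Connect the Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the directed graphs on which one protocol, fed only with relative outputs, can bring every network of heterogeneous nonlinear negative-imaginary (NI) free bodies to consensus. A free body is a translation-invariant NI plant whose storage function is proper in its internal state and which yields to every nonzero constant force. Among finite-dimensional locally Lipschitz protocols, such a protocol exists if and only if the two-way links alone connect the network. Time-varying and adaptive protocols are covered, even when all controller states are shared. We also prove a converse NI theorem: a time-invariant, input-to-state stable protocol that succeeds for all these plants from all initial states is NI after a constant positive weighting of the agents. If it also has a static characteristic that respects the graph, then relative velocity measurements do not relax the graph condition.

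## I. INTRODUCTION

Negative-imaginary (NI) systems theory [1] studies plants such as structures driven by forces and observed through colocated positions. Its appeal is that a controller can be certified for a whole class of plants without a model of any of them. The theory covers linear systems with free body motion [2]. Its nonlinear forms include counterclockwise systems [3], input-output Hamiltonian systems [4] and nonlinear NI systems [5].

Consensus for linear NI agents was studied in [6], [7]. Shi, Petersen and Vladimirov [8] treated heterogeneous nonlinear NI agents with free body motion. They place an output strictly NI (OSNI) controller with a symmetric feedthrough on each edge of an undirected graph, and apply its output with opposite signs to the two ends. Their conditions are sufficient, which leaves open how much of this structure is needed.

The undirected graph is a particularly strong requirement. Single integrators need only a directed spanning tree [9], and passive agents can be synchronized on balanced strongly connected graphs [10]. Sufficient conditions on directed graphs are also known for integrator NI agents [11], for linear agents with restricted phases [12], and for passive nonlinear agents with edge controllers [13]. A fixed linear protocol on a directed cycle can fail for inertial agents, but one might expect adaptation, time variation or communication between the controllers to repair this.

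We show that they cannot if the protocol uses only relative outputs and must work for all NI free bodies, as defined in Section II.

- Theorem 2, the main result, states that a finite-dimensional locally Lipschitz protocol with this property exists if and only if the two-way links form a connected spanning graph. No stability or passivity is assumed of the protocol.
- Theorem 3 concerns time-invariant, input-to-state stable protocols that succeed from all initial states. Up to constant weights, they must be NI, and their forces must sum to zero along every motion from rest. Thus the main structural features of [8] are forced.
- Theorem 1 goes in the other direction. For protocols with a static characteristic, the conditions of Theorem 3 give consensus of all solutions with bounded relative outputs, once arbitrarily small damping is added.

The closest converse result is due to Khong, Zhao and Lanzon [14]. They prove that a stable linear controller stabilizes all strictly proper linear NI plants exactly when it is strictly NI with a negative definite DC gain. Converse passivity theorems are given in [15]–[17]. In these works the uncertainty is a single block. Here each agent has its own energy account, and the controller is nonlinear and constrained by a graph.

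Several ingredients are known. Constructing a passive environment that absorbs unbounded energy is the idea of [16]. Extracting work by cycles is familiar in nonreciprocal mechanics [18]. Concatenating signals and then separating convex sets follows [19]. Deducing a force balance from translation invariance goes back at least to [20], and we use the available storage of [21].

*Notation:* $\|\cdot\|$ is the Euclidean norm and $\otimes$ is the Kronecker product. The agents form the set $\mathcal V=\{1,\dots,N\}$, $N\ge2$. The indicator vector of $C\subseteq\mathcal V$ is $\mathbf 1_C$, and $\mathbf 1=\mathbf 1_{\mathcal V}$. Inputs and outputs $u_i,y_i\in\mathbb R^m$ are stacked into $u,y$. The *disagreement* and the *work* done on agent $i$ are
$$d(y)=\max_{i,j}\|y_i-y_j\|,\qquad w_i(t)=\int_0^t u_i^T\dot y_i\,ds .$$

*Graph Theory Preliminaries:* A directed graph $\mathcal G$ assigns to agent $i$ the set $\mathcal N_i$ of agents $j$ for which $y_j-y_i$ is instantaneously available to it. The *two-way graph* $\mathcal G^{\leftrightarrow}$ is the undirected graph on $\mathcal V$ that joins $i$ and $j$ when $j\in\mathcal N_i$ and $i\in\mathcal N_j$. A function of $y$ is *relative* if it is unchanged by $y\mapsto y+\mathbf 1\otimes r$ for all $r\in\mathbb R^m$. A relative map $K=(K_1,\dots,K_N)$ *respects* $\mathcal G$ if $K_i$ is independent of $y_j$ for $j\notin\mathcal N_i\cup\{i\}$. For a connected undirected graph with edge-by-node incidence matrix $\mathcal Q$, we put $Q=\mathcal Q\otimes I_m$, so that $Qy=0$ exactly when $d(y)=0$.

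## II. AN INITIAL CONSENSUS RESULT

Consider a plant with input and output in $\mathbb R^m$ of the form
$$\dot\xi=f(\xi,u),\qquad \dot y=g(\xi,u),\tag{1}$$
where $f$ and $g$ are locally Lipschitz. The internal state $\xi$ has any finite dimension, possibly zero, and some of its components may be angles.

**Assumption I:** There is a $C^1$ function $V(\xi)\ge0$ with compact sublevel sets such that $\dot V\le u^T\dot y$ along all solutions.

**Assumption II:** For a constant input $\bar u\neq0$, there is no solution on $[0,\infty)$ along which $\bar u^Ty$ is bounded.

**Definition 1:** A plant (1) satisfying Assumptions I and II is called an *NI free body*.

Assumption I is the NI inequality of [8], with a storage function that does not depend on position. Assumption II says that the plant cannot support a constant load. The integrators $\dot y=\mu u^3$, $\mu>0$, of [8] are examples. So are damped masses and the following three plants, where $v$ is a unit vector:
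$$
\begin{aligned}
&\text{point mass:}&&\dot\pi=u,&&\dot y=\pi,&&V=\tfrac12\|\pi\|^2;\\
&\text{speed-limited mass:}&&\dot\pi=u,&&\dot y=\frac{\pi}{\sqrt{1+\|\pi\|^2}},&&V=\sqrt{1+\|\pi\|^2}-1;\\
&\text{drifter:}&&\dot\sigma=\tfrac12\sigma v^Tu,&&\dot y=\sigma^2v+u,&&V=\sigma^2 .
\end{aligned}\tag{2}
$$
An NI free body in parallel with any plant satisfying Assumption I is again an NI free body. Indeed, both works are bounded below, so their sum is bounded only if each is bounded. The class is therefore closed under this kind of additive NI uncertainty.

A *protocol* is a finite-dimensional system
$$\dot z=F(t,z,y),\qquad u=H(t,z,y),\qquad z(0)=z_0,\tag{3}$$
where $F$ and $H$ are locally Lipschitz and relative in $y$. It is a *protocol on $\mathcal G$* if $H(t,z,\cdot)$ respects $\mathcal G$ for all $(t,z)$. No graph constraint is placed on $F$ or on the use of $z$, so communication through controller states is unrestricted.

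**Definition 2:** The protocol (3) achieves *robust consensus* if, for every choice of $N$ NI free bodies and of their initial states, the closed-loop solution exists on $[0,\infty)$ and $d(y(t))\to0$.

The next definition and assumptions concern time-invariant protocols. They play no part in the necessity proof of Section III.

**Definition 3:** A time-invariant protocol is *weighted NI* if there are constants $p_i>0$ and a function $S(z,y)\in[0,\infty]$ with $S(0,0)=0$ such that
$$S(z(t),y(t))+\sum_ip_iw_i(t)\le S(z(0),y(0))\tag{4}$$
for all initial states and all piecewise $C^1$ signals $y$.

**Assumption III:** The protocol is input-to-state stable: $\|z(t)\|\le\beta(\|z(0)\|,t)+\alpha(\sup_{s\le t}d(y(s)))$ for some $\beta\in\mathcal{KL}$ and $\alpha\in\mathcal K$.

**Assumption IV:** For each constant $y$, the protocol has a globally asymptotically stable equilibrium $\bar z(y)$. Its output at this equilibrium is the *static characteristic* $\kappa(y)$.

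**Theorem 1:** Let a time-invariant protocol (3) be weighted NI and satisfy Assumptions III and IV, with $\kappa(y)\ne0$ whenever $d(y)>0$. For any connected undirected graph and any $\epsilon>0$, replace its output by
$$u_i=H_i(z,y)-\frac{\epsilon}{p_i}(Q^T\eta)_i,\qquad \eta=Qy-\zeta,\qquad\dot\zeta=\eta .$$
For any NI free bodies, every maximal closed-loop solution with $S(z(0),y(0))<\infty$ and bounded $d(y)$ exists on $[0,\infty)$ and satisfies $d(y)\to0$. Boundedness of $d(y)$ is automatic if $\inf_zS(z,y)\to\infty$ as $d(y)\to\infty$.

*Proof:* Since $Q\dot y=\dot\eta+\eta$, the added term contributes $-\epsilon\eta^T\dot\eta-\epsilon\|\eta\|^2$ to $\sum_ip_i\dot w_i$. By (4),
$$\sum_ip_iw_i+S+\frac\epsilon2\|\eta\|^2+\epsilon\int_0^t\|\eta\|^2ds$$
never exceeds its initial value. Also $w_i\ge V_i(\xi_i)-V_i(\xi_i(0))$. Hence each $w_i$, each $\xi_i$, $S$ and $\eta$ are bounded, and $\eta$ is square integrable. This proves the last assertion.

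If $d(y)$ is bounded, so is $z$. Then $(\xi,Qy,z,\eta)$ is a bounded solution of an autonomous system. It exists for all time, and $\eta\to0$. Thus $Qy$ is constant along every orbit in its $\omega$-limit set.

Take such an orbit, with $Qy\equiv Q\bar y$. By Assumption IV, the limit set also contains an orbit with $z\equiv\bar z(\bar y)$ and $u\equiv\kappa(\bar y)$. The works along that orbit are limits of increments of the bounded functions $w_i$, so they are bounded. Assumption II gives $\kappa(\bar y)=0$, and hence $d(\bar y)=0$. ∎

Taking $H=-Q^TQy$, $S=\frac12\|Qy\|^2$ and $p_i=\epsilon=1$ shows that
$$\dot\zeta=Qy-\zeta,\qquad u=Q^T(\zeta-2Qy)\tag{5}$$
achieves robust consensus from every $\zeta(0)$. This is the protocol of [8] with a linear OSNI controller on each edge.

## III. OUTPUT FEEDBACK CONSENSUS ON DIRECTED GRAPHS

To defeat a given protocol, we construct a trajectory that does not reach consensus and then find plants that produce it. Because storage functions are proper, our construction can give an agent infinitely many arbitrary maneuvers only if its work tends to infinity. The main difficulty is to arrange this for every agent that keeps maneuvering.

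**Lemma 1:** Let $u$ and $\dot y$ be locally Lipschitz signals with values in $\mathbb R^m$.

(a) If they are defined on $[0,\infty)$ and $\int_0^tu^T\dot y\,ds\to\infty$, then $(u,y)$ is a trajectory of an NI free body.

(b) Suppose they are defined on $[0,T]$. Let $\Sigma$ be one of the plants (2), with an internal state $\xi^*$ such that $\dot y(T)=g(\xi^*,u(T))$. Then some NI free body has the trajectory $(u,y)$ on $[0,T]$ and afterwards responds to every input exactly as $\Sigma$ does from $(\xi^*,y(T))$.

*Proof:* Consider the mechanical mode
$$\ddot\theta+b(\theta)\dot\theta+U'(\theta)=c(\theta)^Tu,\qquad\text{with output velocity } c(\theta)\dot\theta,\tag{6}$$
where $b\ge0$, $c$ and $U'$ are locally Lipschitz. If $U\ge0$ has compact sublevel sets, then (6) satisfies Assumption I with $V=\frac12\dot\theta^2+U$. It has the solution $\theta=t$ as long as $b(t)+U'(t)=c(t)^Tu(t)$. Below, $c$ and $U$ are extended to the rest of $\mathbb R$, and a constant is added to $U$, so that these requirements hold.

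(a) Choose a locally Lipschitz $\rho>0$ on $\mathbb R$ with $\int_0^\infty\rho\|u\|^2dt<\infty$. On $[0,\infty)$ put $c=\dot y-\rho u$ and $U'=c^Tu$, so that $U(\theta)\to\infty$ as $\theta\to\infty$. Take $b=0$ and add $\rho(\theta)u$ to the output velocity. This plant produces $(u,y)$ and satisfies $\dot V=u^T\dot y-\rho(\theta)\|u\|^2$. If its work is bounded, then $\theta$ is bounded and the input is square integrable. Hence Assumption II holds.

(b) Solve $\Sigma$ backwards from $\xi^*$, which is possible for each plant in (2). Put $c=\dot y-g(\xi,u)$ and $U'=c^Tu$ on $[0,T]$, and $c=0$, $U'=0$ on $[T,T+2]$. These functions are Lipschitz because $c(T)=0$. Let $b(\theta)=\max\{\theta-T,0\}$, and connect (6) in parallel with $\Sigma$. After time $T$ we have $\dot\theta=1-\frac12(\theta-T)^2$ for every input. Thus $\theta$ stays in $[T,T+\sqrt2)$, where $c=0$. ∎

We next study the protocol with its time and state frozen. Fix a continuous relative map $K:\mathbb R^{Nm}\to\mathbb R^{Nm}$ that respects $\mathcal G$, and a point $y^0$. Paths are piecewise $C^1$ and start at $y^0$ unless stated otherwise. The work vector $W$ of a path has entries $W_i=\int K_i^Tdy_i$. Its *partial works* are these integrals over its initial segments. A path is *cheap* if all its partial works exceed $-1$. It is a *$C$-path* if only the agents in $C$ move.

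**Lemma 2:** At least one of the following holds.

(A) For some agent $i$, there are cheap closed paths with arbitrarily large $W_i$.

(B) The agents can be partitioned into groups, each contained in a component of $\mathcal G^{\leftrightarrow}$. Each group $C$ has a number $\varphi_C\ge0$ and a unit vector $r_C$ with these properties:

- (B1) For every $s>0$, there are cheap $C$-paths ending at $y^0+s\mathbf 1_C\otimes r_C$ with $W_i$ arbitrarily close to $s\varphi_C$ for all $i\in C$.
- (B2) Suppose $\varphi_C=0$, and let $r\in\mathbb R^m$ satisfy $|K_i(y^0)^Tr|\le1$ for $i\in C$. Then there are closed $C$-paths, with partial works above $-2$, for which $W_i$ is arbitrarily close to $K_i(y^0)^Tr$ for all $i\in C$.

*Proof: Step 1 (the groups).* Let $\Omega_C$ be the set of endpoints of cheap $C$-paths. It lies in the slice $\{y:y_j=y_j^0\text{ for }j\notin C\}$.

For $i\in C$ and $j\ne i$, write $i\to_Cj$ if some point of $\Omega_C$, called a *witness*, has the following property. Each of its neighborhoods in $\mathbb R^{Nm}$ contains two points that differ only in $y_j$ and give different values of $K_i$. Call $C$ *autonomous* if $i\to_Cj$ implies $j\in C$. In that case, near every point of $\Omega_C$, the forces on $C$ depend only on the outputs of $C$.

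The set $\mathcal V$ is autonomous. Suppose $C$ is autonomous and the undirected graph of $\to_C$ is disconnected. Then its components $C'$ are autonomous, because $\Omega_{C'}\subseteq\Omega_C$. Repeated splitting gives a partition into autonomous groups whose graphs are connected. Fix one such group $C$.

*Step 2 (transfers of work).* Let $i\to_Cj$ have the witness $y^*$. By autonomy, there are points $y,y'$ in the slice, arbitrarily close to $y^*$, which differ only in $y_j$ and satisfy $\Delta=K_i(y)-K_i(y')\ne0$.

Starting from $y$, move $i$ by $\delta\Delta$, move $j$ to $y'_j$, move $i$ back, and move $j$ back. This rectangle has $W_i=\delta\|\Delta\|^2+o(\delta)$. We thus obtain rectangles shrinking to $y^*$ whose work vectors are nonzero and supported on $\{i,j\}$. Along a subsequence, their directions converge to a unit vector $\ell^{ij}$. If $i\notin\mathcal N_j$, the two moves of $j$ cancel, so $\ell^{ij}$ is supported on $\{i\}$.

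Let $\Lambda\subseteq\mathbb R^C$ be the span of the vectors $\ell^{ij}$. Let $\Gamma$ be the compact set consisting of $y^0$, one cheap $C$-path to each chosen witness, and a small closed ball in the slice around each witness. For sufficiently small balls and a sufficiently small $\mu>0$:

- (T1) Each point of $\Gamma$ is reached by a path in $\Gamma$ with partial works above $-1+2\mu$.
- (T2) Each $\ell\in\Lambda$ with $\|\ell\|\le\mu$ is a limit of work vectors of closed paths in $\Gamma$ with partial works above $-1+2\mu$.

The first statement holds because the finitely many chosen paths have a common positive margin. For the second, write $\ell=\sum s_{ij}\ell^{ij}$ with $s_{ij}=O(\|\ell\|)$. For each pair, travel to a very small rectangle with work vector $W$. Run it $\lfloor|s_{ij}|/\|W\|\rfloor$ times, in the direction given by the sign of $s_{ij}$, and return by the same route. The outward and return works cancel.

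*Step 3 (weights).* If $\Lambda$ contains a nonzero nonnegative vector, concatenate many paths from (T2), with total error below $\mu$. This gives (A).

Otherwise we use Stiemke's theorem: a subspace containing no nonzero nonnegative vector is orthogonal to a strictly positive vector. Let $p\in\mathbb R^C$ be such a vector, with $\sum_ip_i=1$. Every $\ell^{ij}$ must now have two nonzero entries. Therefore $i\to_Cj$ occurs only on two-way links, and $C$ lies in a component of $\mathcal G^{\leftrightarrow}$. Since the graph of $\to_C$ is connected, $\Lambda=p^\perp$.

Put $\phi=\sum_{i\in C}p_iK_i(y^0)$ and $\varphi_C=\|\phi\|$. Choose a unit vector $r_C$ with $\phi^Tr_C=\varphi_C$. If $\varphi_C=0$, then $\ell=(K_i(y^0)^Tr)_{i\in C}$ lies in $\Lambda$. Applying (T2) $n$ times to $\ell/n$, with $n$ large, proves (B2).

*Step 4 (translation).* Put $e=\mathbf 1_C\otimes r_C$. Call $s\ge0$ *good* if $K_i(x+s'e)=K_i(x)$ for all $x\in\Gamma$, $i\in C$ and $0\le s'\le s$.

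Let $s$ be good, and put $\delta=s/n$ with $n$ large. Alternate translations by $\delta e$ with translated copies of the paths (T2) for
$$\ell=\delta\big(\varphi_C-K_i(y^0)^Tr_C\big)_{i\in C}\in\Lambda .$$
Each pair of moves gives every member the work $\delta\varphi_C$, with arbitrarily small error. This proves (B1) for this $s$.

Appending translated paths from (T1) now shows that $\Gamma+se\subseteq\Omega_C$. For $x$ near a point of $\Omega_C$, $i\in C$ and small $\delta$, relativity and autonomy give
$$K_i(x+\delta e)=K_i(x-\delta\mathbf 1_{\mathcal V\setminus C}\otimes r_C)=K_i(x).$$
By compactness of $\Gamma$, some number larger than $s$ is good. The good numbers form a closed interval containing $0$, so every $s$ is good. ∎

Now fix a protocol (3). A *history* is a curve $y:[0,T]\to\mathbb R^{Nm}$, with Lipschitz derivative, along which the solution of (3) exists. The corresponding $u$ is Lipschitz.

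**Lemma 3:** Let $y$ be a history on $[0,T]$ in which the agents outside a set $P$ obey given plant equations on $[t_0,T]$. Take finitely many closed $P$-paths, each starting at $y(t)$ for some $t\in[t_0,T)$, and possibly one more $P$-path starting at $y(T)$. Compute the work of a path attached at time $t$ with $K=H(t,z(t),\cdot)$.

Then there are histories that agree with $y$ on $[0,t_0]$ and in which the agents outside $P$ obey the same equations. Their running works and final outputs can be made arbitrarily close to those obtained by splicing the paths into $y$ in zero time.

*Proof:* Concatenate paths attached at the same time. Approximate each path $\gamma$ in $W^{1,1}[0,1]$ by a smooth $P$-path with the same endpoints that is constant near them. If $\gamma$ is attached at $t^*$, prescribe the outputs
$$y_i(t)+\gamma_i\big((t-t^*)/\tau\big)-\gamma_i(0),\qquad i\in P,\quad t\in[t^*,t^*+\tau],$$
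extending $y$ beyond $T$ with constant velocity. Leave the outputs of $P$ unchanged at other times.

The equations for $z$ and for the remaining plants contain these bounded outputs, but not their derivatives. Their states therefore change by $O(\tau)$ on each insertion interval. By continuous dependence, they stay within $O(\tau)$ of the original states. Substituting $s=(t-t^*)/\tau$ in the work integrals and letting $\tau\to0$ proves the claim. ∎

For the same reason, appending a short segment of bounded velocity can give a history any final velocities, with an arbitrarily small change in its works.

**Theorem 2:** A protocol (3) on $\mathcal G$ that achieves robust consensus exists if and only if $\mathcal G^{\leftrightarrow}$ is connected.

*Proof:* If $\mathcal G^{\leftrightarrow}$ is connected, use (5) on it. Suppose now that it is disconnected and that a protocol on $\mathcal G$ achieves robust consensus. Lemma 1(b) and uniqueness of solutions give the following property.

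(∗) Any history can be continued by any plants from (2) whose velocities match it. The continuation exists for all time and reaches consensus.

Fix a component $A$ of $\mathcal G^{\leftrightarrow}$ and a unit vector $v$. Put $v_i=v$ for $i\in A$, and $v_i=-v$ otherwise. Say that agent $i$ *drifts* while it obeys the drifter equations with direction $v_i$ and $a_i=\sigma_i^2>0$. Writing $E_i=w_i-a_i$, we then have
$$\dot y_i=a_iv_i+u_i,\qquad\dot a_i=a_iv_i^Tu_i,\qquad\dot E_i=\|u_i\|^2.\tag{7}$$

Consider a trajectory $y$ in which all agents drift from time $T$ on. By (∗), it is defined on $[0,\infty)$ and reaches consensus. An *escape* from $y$ consists of a time $t_0\ge T+1$, a set $P$, and a history $\tilde y$ on $[0,t_1]$, $t_1>t_0$, such that:

- $\tilde y=y$ on $[0,t_0]$, and the agents outside $P$ keep drifting;
- $d(\tilde y(t_1))>1$;
- for $i\in P$, we have $\tilde w_i>E_i(t_0)-3$ on $[t_0,t_1]$, and $\tilde w_i(t_1)>E_i(t_0)+2$.

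We show that an escape always exists. Apply Lemma 2 at every $t\ge T+1$, with $K=H(t,z(t),\cdot)$ and $y^0=y(t)$.

*Case 1: (A) holds at some time $t_0$, for agent $i$.* Take $P=\mathcal V$. We first extend $y|_{[0,t_0]}$ so that all other agents gain work at a finite cost to $i$.

Let $k\ne i$. With negligible work, set the velocity of $i$ to $-5v$ and all other velocities to zero. Since the protocol is relative, adding $5t\,\mathbf 1\otimes v$ to the whole history leaves $z$ and $u$ unchanged. Continue this shifted history with $i$ as a speed-limited mass and the others as point masses. By (∗), there is a time at which $v^T\dot y_k\le2$, since otherwise $k$ would outrun $i$. Stop at that time and subtract $5t\,\mathbf 1\otimes v$.

In the resulting extension, each $j\ne i$ is a point mass starting from rest. Its accumulated work is its kinetic energy, which is nonnegative. For $j=k$ it ends at a value of at least $9/2$.

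Repeat this for every $k\ne i$. Then use Lemma 3 to move $i$ far away, so that $d>2$. Over the whole extension, each $k\ne i$ gains more than $4$, and its work stays above $w_k(t_0)-1$. The work of $i$ stays above $w_i(t_0)-R$ for some finite $R$. Finally, insert at $t_0$ a cheap closed path with $W_i>R+3$. By Lemma 3, the result is an escape.

*Case 2: (B) holds at some time $t_0$, with $\varphi_C>0$ for some group.* Take $P=C$, and append to $y|_{[0,t_0]}$ a path from (B1) with $s$ large. Since $C\ne\mathcal V$, this is an escape.

*Case 3: (B) holds at every $t\ge T+1$, with all $\varphi_C=0$.* Put $t_0=T+1$ and $\lambda=\min_ia_i(t_0)>0$. By (7),
$$
\begin{aligned}
J_i(t)&:=w_i(t)-E_i(t_0)-\lambda\int_{t_0}^tv_i^Tu_i\,ds\\
&=a_i(t)-\lambda\ln\frac{a_i(t)}{a_i(t_0)}+\int_{t_0}^t\|u_i\|^2ds\ \ge\ \int_{t_0}^t\|u_i\|^2ds .
\end{aligned}\tag{8}
$$
We claim that there are a time $t'$ and a set $P\in\{A,\mathcal V\setminus A,\mathcal V\}$ with $J_i(t')>3$ for all $i\in P$.

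Let $\mathcal L$ be the set of agents with $u_i\in L^2$. For $i\notin\mathcal L$, (8) gives $J_i\to\infty$. This proves the claim if $\mathcal L$ misses $A$ or its complement. Otherwise, take any $i\in\mathcal L\cap A$ and $j\in\mathcal L\setminus A$. The function $v^T(y_i-y_j)$ is bounded, and its derivative is $a_i+a_j+v^T(u_i-u_j)$. The Cauchy–Schwarz inequality gives
$$\int_{t_0}^t(a_i+a_j)\,ds=O(\sqrt t).$$
Thus $\sum_{i\in\mathcal L}a_i\to0$ along a sequence of times tending to infinity. Along this sequence, every $J_i$ tends to infinity. The claim follows.

Divide $[t_0,t']$ into intervals of a small length $h$. At each left endpoint $t$, the set $P$ is a union of groups, and $v_i$ is constant on each group. For every group in $P$, insert a closed path from (B2) with $r=-\lambda hv_i$. It gives each member work arbitrarily close to $-\lambda hv_i^Tu_i(t)$.

These contributions form Riemann sums for the integral in the first line of (8). Hence, for $i\in P$, the new value of $w_i-E_i(t_0)$ is uniformly close to $J_i\ge0$, apart from dips of less than $2$ during the insertions. At $t'$, append a path from (B1) for one group in $P$, with $s$ large and almost zero work. Lemma 3 gives an escape.

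*Iteration.* After an escape, restart each $i\in P$ as a drifter with $a_i=1$. To keep its velocity continuous, add to $\dot y_i$ a term that falls linearly from the velocity mismatch to zero over a very short interval. At the end of that interval all agents drift, and $E_i>E_i(t_0)+1$ for $i\in P$.

Start with all agents drifting at time zero, and perform one escape after another. This defines a curve on $[0,\infty)$ with locally Lipschitz derivative, on which $d>1$ at arbitrarily late times.

An agent that belongs to finitely many of the sets $P$ eventually drifts forever, so Lemma 1(b) applies to it. For any other agent, $E_i$ does not decrease while it drifts, and gains more than $1$ at each of its escapes. Its work exceeds $E_i$ while it drifts, and exceeds $E_i(t_0)-3$ during an escape and restart. Thus $w_i\to\infty$, and Lemma 1(a) applies.

The curve is therefore a closed-loop solution for one fixed network of NI free bodies, and it does not reach consensus. This is a contradiction. ∎

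**Remark 1:** A protocol without direct feedthrough is a protocol on the graph with no edges. Hence no such protocol achieves robust consensus, even if it is centralized.

**Remark 2:** The necessity statement carries over to every larger class of plants. It makes no claim about smaller classes, such as linear or analytic plants. The plants constructed above depend on the protocol, and they may absorb unbounded energy. The next section needs only simple mechanical plants.

## IV. A CONVERSE NI THEOREM

We now allow relative velocity measurements. Consider
$$\dot z=F(z,y),\qquad u=H(z,y,\dot y),\tag{9}$$
where $F$ and $H$ are locally Lipschitz, and relative in $y$ and in $\dot y$ separately. Definition 3 and Assumptions III and IV apply unchanged, with $\kappa(y)=H(\bar z(y),y,0)$.

A *body with a rotor* is a damped mass $\dot\nu=-B\nu+u$, $B>0$, in parallel with a mode (6) in which $c$ and $U$ have a common period and $b>0$ is constant. Its velocity is $\dot y=\nu+c(\theta)\dot\theta$. With $\theta$ regarded as an angle, it is an NI free body.

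A *motion* is a piecewise $C^1$ signal $y$ on a finite interval, with $d(y(0))=0$, applied to (9) from $z(0)=0$. A *cycle* is a motion that also ends with $d(y)=0$.

**Theorem 3:** Let (9) satisfy Assumption III. Suppose that, for every network of point masses, speed-limited masses and bodies with rotors, and for all initial plant and protocol states, the solution exists on $[0,\infty)$ and $d(y)\to0$. Then:

1. The protocol is weighted NI.
2. Its weights satisfy $\sum_ip_iu_i=0$ along every motion, and this identity determines them up to a common factor.
3. The protocol has no steady state with $u=0$ and $d(y)>0$.
4. If $H$ does not depend on $\dot y$, then $S$ can be chosen so that $p_iH_i(z,\cdot)=-\nabla_{y_i}S(z,\cdot)$ whenever $S(z,0)<\infty$.
5. If Assumption IV holds and $\kappa$ respects $\mathcal G$, then $\mathcal G^{\leftrightarrow}$ is connected.

*Proof: Step 1 (no profitable cycles).* We show that no nonnegative combination of work vectors of cycles has all its entries positive.

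Otherwise, rational approximation and scaling give a finite list of cycles, with repetitions, whose total work vector is strictly positive. By repeating the list and adding one cycle, we may assume that some cycle leaves consensus. We may also assume that the cycles are smooth and constant near their endpoints, by an approximation with uniformly bounded derivatives.

Choose a closed ball about $z=0$ so small that the total remains strictly positive when each cycle starts from any state in the ball. After each cycle, pause at consensus long enough for $z$ to return to the ball. Assumption III provides a uniform pause length, and pauses do no work. Translate and concatenate these signals to obtain $y$ on $[0,T]$.

The map $z(0)\mapsto z(T)$ sends the ball continuously into itself, so it has a fixed point by Brouwer's theorem. Extend $\dot y$ periodically. Then $z$, $u$ and $d(y)$ are $T$-periodic, $d(y)\not\equiv0$, and every $w_i(T)$ is positive.

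For agent $i$, let $\nu$ be the periodic solution of $\dot\nu=-B\nu+u_i$, so that $\|\nu\|\le\max\|u_i\|/B$. Put
$$c=\dot y_i-\nu,\qquad b=\frac1T\int_0^Tc^Tu_i\,dt,\qquad U'=c^Tu_i-b .$$
Then $c$ and $U$ are periodic, and $b>0$ for large $B$. This body with a rotor produces $(u_i,y_i)$ with $\theta=t$. The resulting network contradicts the hypothesis.

*Step 2 (action and reaction).* Separate the cone generated by the cycle work vectors from the open positive orthant. This gives $p\ge0$, $p\ne0$, with $p^Tw\le0$ for every cycle.

Adding $\mathbf 1\otimes r(t)$ to a cycle leaves $u$ unchanged and adds $\int(\sum_ip_iu_i)^T\dot r\,dt$ to $p^Tw$. Since $r$ is arbitrary, $\sum_ip_iu_i=0$. Every motion extends to a cycle, so this identity holds along all motions.

*Step 3 (positivity and uniqueness).* Suppose that $\sum_iq_iu_i=0$ along all motions, where $q\ge0$, $\sum_iq_i=1$ and $q_j=0$ for some $j$. Let $j$ be a speed-limited mass, and let the other agents be point masses with initial velocity $2v$, $\|v\|=1$. Start from $y=0$ and $z=0$. Then $\sum_iq_iy_i=2tv$ while $\|y_j\|\le t$, which contradicts consensus.

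Hence $p$ is strictly positive. If a real vector $q$ satisfies the same identity, then $q-(\min_iq_i/p_i)p$ is nonnegative and has a zero entry, so it vanishes. This proves statement 2.

*Step 4 (storage).* At the end of any motion, attach point masses at rest. The further work on each of them is nonnegative. By hypothesis $d(y)\to0$, and $z$ is bounded by Assumption III. At a late time we can therefore close the motion to a cycle, by a straight segment of unit duration, with arbitrarily small work. Thus $p^Tw\le0$ for every motion.

Define $S(z,y)$ as the supremum of $p^Tw(t)$ over all $t\ge0$ and all piecewise $C^1$ signals starting from $(z,y)$. Then $S\ge0$ and $S(0,0)=0$, and concatenation gives (4). This proves statement 1. Statement 3 holds because point masses could rest forever at such a steady state.

*Step 5 (the feedthrough).* As a supremum of continuous functions, $S(\cdot,y)$ is lower semicontinuous. Suppose that $H$ does not depend on $\dot y$. Run any path from $y$ to $y'$ in a time tending to zero. Then (4) gives
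$$S(z,y')+\int_y^{y'}\sum_ip_iH_i(z,\cdot)^Tdy_i\le S(z,y).$$
The reversed path gives the opposite inequality. This proves statement 4.

*Step 6 (the graph).* The map $\bar z$ is continuous, because it is locally bounded and $\bar z(y)$ is the unique zero of $F(\cdot,y)$. Run a fixed path from $y=0$ in a time tending to infinity, starting with $z=0$. Then $z-\bar z(y)\to0$ uniformly.

To see this, extend the solutions by rest to negative times and by a constant signal after the path. If the convergence failed, suitable time shifts would have a subsequence converging to a bounded solution on $\mathbb R$, for a constant $y$, other than $\bar z(y)$. Global asymptotic stability excludes such a solution.

By Step 4, $\int\sum_ip_i\kappa_i^Tdy_i\le0$ along every path from $0$. Applying this to closed paths in both directions shows that $p_i\kappa_i=-\nabla_{y_i}\Phi$ for a $C^1$ function $\Phi\ge0$ with $\Phi(0)=0$. In particular, $\kappa(0)=0$.

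Let $A\ne\mathcal V$ be a component of $\mathcal G^{\leftrightarrow}$, and take $i\in A$ and $j\notin A$. Either $\kappa_i$ is independent of $y_j$, or $\kappa_j$ is independent of $y_i$. Each statement is equivalent to the vanishing of the mixed second differences of $\Phi$ in $(y_i,y_j)$, so both hold. At $y=\mathbf 1_A\otimes r$ with $r\ne0$, we get
$$\kappa_i(y)=\kappa_i(\mathbf 1\otimes r)=0\quad(i\in A),\qquad\kappa_j(y)=\kappa_j(0)=0\quad(j\notin A).$$
This contradicts statement 3. ∎

**Remark 3:** Suppose that $H=h(z)+Dy$, and put $\mathcal P=\operatorname{diag}(p)\otimes I_m$. Statement 4 says that $\mathcal PD$ is symmetric and
$$S(z,y)=S(z,0)-y^T\mathcal Ph(z)-\tfrac12y^T\mathcal PDy .$$
Up to the weights, this is the controller's part of the Lyapunov function used in [8]. Here $S(\cdot,0)$ is only shown to be lower semicontinuous, and finite on the states reached by motions.

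## V. ILLUSTRATIVE EXAMPLE

Consider three scalar agents on a directed cycle, with $\mathcal N_i=\{i-1\}$ modulo $3$. Apply the edge controller of (5) in one direction only:
$$u_i=k(s)(y_{i-1}-y_i),\qquad k(s)=\frac{2s+1}{s+1}.$$
For single integrators, the disagreement modes solve $s^2+(1+2\lambda)s+\lambda=0$ with $\lambda=(3\pm\mathrm j\sqrt3)/2$. All of them are stable.

Now take identical damped masses $M\ddot y_i+B\dot y_i=u_i$ with
$$M=\frac{9+\sqrt3}{4},\qquad B=\frac{3(\sqrt3-1)}{4}.$$
Since $k(\mathrm j)(e^{2\pi\mathrm j/3}-1)=-M+\mathrm jB$, the closed loop has the solution $y_i=\cos(t-2\pi i/3)$. Every agent receives positive work in each period, as in Step 1 of the proof of Theorem 3.

Retuning the controller would deal with these particular masses. By Theorem 2, however, no protocol (3) on this graph deals with all NI free bodies, although the graph is strongly connected and balanced. The same is true after one of the three links is made two-way. Once two links are two-way, applying (5) to them and ignoring the third achieves robust consensus.

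## VI. CONCLUSION

For finite-dimensional locally Lipschitz protocols driven by relative outputs, robust consensus of nonlinear NI free bodies is possible exactly when the two-way links connect the network. A time-invariant, input-to-state stable protocol that succeeds from all initial states must be weighted NI and must obey a weighted law of action and reaction.

The necessary conditions of Theorem 3 and the sufficient conditions of Theorem 1 still differ by a static characteristic, arbitrarily small damping and boundedness of the relative outputs. The graph condition has not been determined here for velocity feedback without Assumptions III and IV, for absolute position measurements, or for smaller classes of plants.
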